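# Time and norm optimal control problems of stochastic differential equations with random arrival times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exactly controllable linear stochastic differential equations with constant coefficients and scalar noise. The target may be reached at a stopping time, whose size is measured in $L^q$. The existing theory of minimal time and norm controls is the case $q=\infty$. For zero target and $0<q<\infty$, we prove that the minimal energy blows up like $T^{-\min\{q,k\}}$ as the time budget $T$ tends to zero, where $k$ is a weighted Kalman index of the initial state. The minimal time and norm functions are inverse to each other, but optimal controls need not exist. The least energy over all finite stopping times is given by the solution of the algebraic Riccati equation whose kernel consists of the states with nonpositive almost sure Lyapunov exponent. Finally, under a transitivity assumption on the uncontrolled equation, all targets can be reached with arbitrarily small energy if and only if the top almost sure exponent is nonpositive and the mean-square exponent is nonnegative.

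**Keywords:** minimal norm control, minimal time control, stopping time, Lyapunov exponent, stochastic differential equation

**AMS 2020 subject classification:** 49N10, 93B05, 93E20, 37H15

## 1 Introduction

Throughout, $W$ is a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, and $\{\mathcal F_t\}_{t\ge0}$ is its augmented filtration. A *control* is a progressively measurable $\mathbb R^m$-valued process $u$ with finite *energy* $\|u\|^2=\mathbb E\int_0^\infty|u(t)|^2dt$. We write $\|\zeta\|_q$ for the $L^q$-(quasi)norm of a random variable, and $L^0$ for the class of almost surely finite random variables. For a matrix $Q\ge0$ we put $|x|_Q^2=\langle Qx,x\rangle$. The letter $c$ denotes positive constants that may change from line to line.

We study the stochastic differential equation (SDE)
$$dx(t)=[Ax(t)+Bu(t)]\,dt+[Cx(t)+Du(t)]\,dW(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{1.1}$$
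with constant coefficients. Its solution is $x(\cdot;x_0,u)$, and the invertible matrix $\Psi(t)$ is defined by $\Psi(t)x_0=x(t;x_0,0)$. The following assumption is in force in the whole paper.

**(A)** For all $T>0$, $x_0\in\mathbb R^n$ and $\xi\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$, some control satisfies $x(T;x_0,u)=\xi$.

Property (A) was characterized by Peng [13] and related to minimal norm controls in [20]. Under (A), Wang [19] proved that the minimal time and norm control problems for (1.1) are equivalent, as they are for heat equations [15, 18]. In [19] all sample paths arrive at the same instant. The terminal time is also common to all paths in the free-time problems of [17, 22]. However, the controller observes the noise and could decide when to arrive. We ask what is gained by this freedom, and whether the equivalence survives.

**Definition 1.1.** Let $q\in[0,\infty]$. The set $\mathcal A_q(x_0)$ of *admissible pairs* consists of all $(u,\tau)$ such that $\tau\in L^q$ is a stopping time, $u$ is a control vanishing after $\tau$, and $x(\tau;x_0,u)=0$ a.s.

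For $q\in(0,\infty]$, Problems $(NP)^T_{q,x_0}$ and $(TP)^N_{q,x_0}$ are
$$N_q(T,x_0)=\inf\{\|u\|:(u,\tau)\in\mathcal A_q(x_0),\ \|\tau\|_q\le T\},$$
$$T_q(N,x_0)=\inf\{\|\tau\|_q:(u,\tau)\in\mathcal A_q(x_0),\ \|u\|\le N\}.$$
A pair attaining the infimum is called *optimal*. For $q=\infty$ these are the problems of [19, Section 3], while $T_1$ is the minimal expected time. For $q\in[0,\infty]$ we also set
$$\widehat N_q(x_0)=\inf\{\|u\|:(u,\tau)\in\mathcal A_q(x_0)\}.$$
If $q>0$, this is the limit of $N_q(T,x_0)$ as $T\to\infty$.

Expected arrival times and discretionary stopping have been studied for one-dimensional controlled diffusions [4, 7, 12]. We know of no treatment of the problems above. Random arrival changes the picture in four ways.

**(a) Cost of fast controls.** For ordinary differential equations, the blow-up rate is set by the Kalman index (Seidman [16]). For null controllable SDEs with deterministic horizon, Lü and Wang [11] proved a polynomial upper bound. Theorem 2.4 gives, for $x_0\neq0$ and $q\in(0,\infty]$,
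$$N_q^2(T,x_0)\asymp T^{-\min\{q,k(x_0)\}}\qquad(T\downarrow0),$$
where the index $k(x_0)\le 2n-1$ is defined below. For the expected time the index disappears from the rate: there is a norm $[\,\cdot\,]_1$ such that $T_1(N,x_0)\sim[x_0]_1^2/N^2$ as $N\to\infty$.

**(b) Least energy.** In the deterministic theory, the least energy of null controls is described by the algebraic Riccati equation and the spectrum of $A$ (Willems [21], Priola and Zabczyk [14]). Theorem 3.5 shows that $\widehat N_0^2$ is the quadratic form of the unique nonnegative Riccati solution whose kernel is the set of states with nonpositive *almost sure* Lyapunov exponent. If no exponent is zero, the same holds for $\widehat N_q^2$ for every $q<\infty$.

**(c) Equivalence without existence.** For $0<q<\infty$ and $x_0\ne0$, the functions $N_q(\cdot,x_0)$ and $T_q(\cdot,x_0)$ are mutually inverse, and the two problems have the same optimal pairs (Theorem 3.6). In contrast with [19], there may be no optimal pair (Example 3.7).

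**(d) General targets.** Under a transitivity assumption, Theorem 4.3 characterizes the systems that can reach every target with arbitrarily small energy. The condition is that the top almost sure exponent is at most zero and the mean-square exponent is at least zero.

We shall use three standard operations.

*Superposition.* If $(u_i,\tau_i)\in\mathcal A_q(x_i)$ and $s_i\in\mathbb R$, then $(s_1u_1+s_2u_2,\tau_1\vee\tau_2)\in\mathcal A_q(s_1x_1+s_2x_2)$.

*Restarting.* Controls and stopping times are functionals of $W$. To restart them at a finite stopping time $\sigma$ is to evaluate them at $W(\sigma+\cdot)-W(\sigma)$, which is independent of $\mathcal F_\sigma$. Apply (A) to a basis of $\mathbb R^n$ and restart. It follows that any $\mathcal F_\sigma$-measurable state $\zeta$ can be driven to zero on $[\sigma,\sigma+\delta]$ with
$$\text{energy}\le c(\delta)\,\mathbb E|\zeta|^2.\tag{1.2}$$

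*Conditioning.* If $(u,\tau)\in\mathcal A_q(x_0)$, then freezing the Brownian path on $[0,t]$ gives, almost surely, a pair in $\mathcal A_q(x(t))$. Its energy is $\mathbb E[\int_t^\infty|u|^2ds\,|\,\mathcal F_t]$; see [5].

We also need the algebraic form of (A). When $D$ has rank $n$, put
$$R=(DD^\top)^{-1},\quad D^+=D^\top R,\quad K=BD^+,\quad A_0=A-KC,\quad L=B(I-D^+D).$$

**Lemma 1.2** ([13]; see [11, Theorems 3 and 8] for this form). *Assumption (A) holds if and only if $D$ has rank $n$ and the columns of the matrices $wL$ span $\mathbb R^n$, where $w$ runs over the products of at most $n-1$ factors from $\{A_0,K\}$.*

Let $V_0=\{0\}$, and let $V_k$ be spanned by the columns of
$$A_0^{a_0}KA_0^{a_1}\cdots KA_0^{a_j}L,\qquad 1+j+2(a_0+\dots+a_j)\le k.\tag{1.3}$$
Then $KV_k\subset V_{k+1}$, $A_0V_k\subset V_{k+2}$ and $V_{2n-1}=\mathbb R^n$. The *index* of $x$ is $k(x)=\min\{k:x\in V_k\}$.

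Section 2 deals with short arrival times. Section 3 computes the least energy and deduces the equivalence for zero target. Section 4 treats general targets.

## 2 Minimal norm control problems with short arrival times

With $z=Cx+Du$, equation (1.1) reads
$$dx=(A_0x+Kz+Lu)\,dt+z\,dW.$$
Conversely, suppose that $(x,z)$ solves this equation with a process $v\in\ker D$ in place of $u$. Then $x$ solves (1.1) with
$$u=D^+(z-Cx)+v.\tag{2.1}$$
Let $d\Pi=-\Pi A_0\,dt-\Pi K\,dW$ with $\Pi(0)=I$. Itô's formula gives $d(\Pi x)=\Pi Lu\,dt+\Pi(z-Kx)\,dW$. Hence, for bounded stopping times $\rho$,
$$\mathbb E[\Pi(\rho)x(\rho)]=x(0)+\mathbb E\int_0^\rho\Pi Lu\,dt.\tag{2.2}$$

We begin with deterministic horizons, adapting the scaling argument of [16].

**Lemma 2.1.** *For $x_0\neq0$ there is $c$ such that $N_\infty^2(T,x_0)\le cT^{-k(x_0)}$ for $0<T\le1$.*

*Proof.* **(1)** Let $a\ge0$ be an integer and $g(s)=\alpha^\top e^{-sA_0}\beta$. We claim that
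$$|g^{(a)}(0)|^2\le cT^{-2a-1}\int_0^Tg^2\,ds,\qquad 0<T\le1,\tag{2.3}$$
with $c$ independent of $\alpha,\beta\in\mathbb R^n$. By the Cayley–Hamilton theorem, $h(s)=g(Ts)$ solves $h^{(n)}+\sum_{i<n}T^{n-i}d_ih^{(i)}=0$ with fixed numbers $d_i$. For solutions of this equation, $\int_0^1h^2ds$ is a positive definite quadratic form in the initial data, and it depends continuously on $T\in[0,1]$. It therefore dominates $|h^{(a)}(0)|^2$ uniformly in $T$, which is (2.3).

**(2)** Put $G_T=\mathbb E\int_0^T\Pi LL^\top\Pi^\top dt$. Variation of constants and the Itô isometry give, for $\eta,b\in\mathbb R^n$,
$$\mathbb E|\eta^\top\Pi(t)b|^2=|\eta^\top e^{-tA_0}b|^2+\int_0^t\mathbb E|\eta^\top\Pi(t-s)Ke^{-sA_0}b|^2ds.$$
Iterating and discarding nonnegative terms, we get for every $j\ge0$
$$\langle G_T\eta,\eta\rangle\ge\int_{[0,T/(j+1)]^{j+1}}|\eta^\top e^{-s_0A_0}Ke^{-s_1A_0}\cdots Ke^{-s_jA_0}L|^2\,ds_0\cdots ds_j.$$
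Apply (2.3) in each variable. By (1.3),
$$\langle\eta,x\rangle^2\le c|x|^2T^{-k}\langle G_T\eta,\eta\rangle\qquad(x\in V_k).$$
Thus $G_T$ is invertible. Taking $\eta=G_T^{-1}x_0$ gives $\langle G_T^{-1}x_0,x_0\rangle\le cT^{-k(x_0)}$.

**(3)** Let $v=-L^\top\Pi^\top G_T^{-1}x_0$ on $[0,T]$. Then $Dv=0$ and $\|v\|^2=\langle G_T^{-1}x_0,x_0\rangle$. Solve the backward SDE
$$dx=(A_0x+Kz+Lv)\,dt+z\,dW,\qquad x(T)=0.$$
By (2.2), $x(0)=x_0$. The standard estimate for backward SDEs shows that the control (2.1) satisfies $\|u\|\le c\|v\|$, uniformly in $T\le1$. ∎

The next lower bound holds for arbitrary stopping times.

**Lemma 2.2.** *Let $x_0\ne0$, $q\in(0,\infty]$ and $\gamma=\min\{q,k(x_0)\}$. Then $1+N_q(T,x_0)\ge cT^{-\gamma/2}$ for all $T>0$.*

*Proof.* Write $k=k(x_0)$ and choose $\eta\perp V_{k-1}$ with $\langle\eta,x_0\rangle=1$. Let $(u,\tau)\in\mathcal A_q(x_0)$ with $\|\tau\|_q\le T$, and set
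$$\rho=\tau\wedge1\wedge\inf\{t:|\Pi(t)-I|\ge1\}.$$
Then $\mathbb E\rho^k\le\mathbb E\rho^\gamma\le\mathbb E\tau^\gamma\le T^\gamma$.

**(1)** The process $\Pi$ is bounded on $[0,\rho]$. The Markov and Burkholder–Davis–Gundy (BDG) inequalities give
$$\mathbb P(\rho<\tau)\le\mathbb P(\tau>1)+\mathbb E|\Pi(\rho)-I|^{2\gamma}\le cT^\gamma.\tag{2.4}$$

**(2)** Put $f_b(t)=\eta^\top\Pi(t)b$, $f_b^*=\sup_{t\le\rho}|f_b(t)|$ and $\theta=\|\rho^{1/2}\|_{2k}$. We claim that
$$\|f_b^*\|_{2k/r}\le c|b|\theta^r\qquad(b\in V_{k-r},\ 0\le r\le k-1).\tag{2.5}$$
For $r=0$ this is an $L^\infty$ bound, and it holds for every $b\in\mathbb R^n$. For $r\ge1$ we have $f_b(0)=0$ and $df_b=-f_{A_0b}\,dt-f_{Kb}\,dW$. By BDG,
$$\|f_b^*\|_{2k/r}\le\|\rho f^*_{A_0b}\|_{2k/r}+c\|\rho^{1/2}f^*_{Kb}\|_{2k/r}.$$
By Hölder's inequality, the second term is at most $c\theta\|f^*_{Kb}\|_{2k/(r-1)}$. The first is at most $\theta^2\|f^*_{A_0b}\|_{2k/(r-2)}$ if $r\ge2$, and at most $c|b|\theta$ if $r=1$. Since $Kb\in V_{k-r+1}$ and $A_0b\in V_{k-r+2}$, induction proves (2.5).

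Apply (2.5) with $r=k-1$ to the columns $b$ of $L$:
$$\mathbb E\int_0^\rho|\eta^\top\Pi L|^2dt\le\sum_b\|\rho\|_k\|f_b^*\|^2_{2k/(k-1)}\le c\,\mathbb E\rho^k\le cT^\gamma.\tag{2.6}$$

**(3)** We have $x(\rho)=0$ on $\{\rho=\tau\}$, and $\|x(\rho)\|_2\le c(1+\|u\|)$. Multiply (2.2) by $\eta^\top$ and use (2.4), (2.6) and the Cauchy–Schwarz inequality. This yields $1\le cT^{\gamma/2}(1+\|u\|)$. ∎

The gain from random arrival comes from splitting the state by a fast martingale. Such splitting is a familiar way to produce convexity [3]. Here its price is the variance of the split, which explains the term $|x|_R^2$ below.

**Proposition 2.3.** *Let $0<q<\infty$. The function*
$$F(S,x)=N_q^2(S^{1/q},x)+|x|_R^2$$
*is jointly convex on $(0,\infty)\times\mathbb R^n$. Moreover, $S\mapsto SF(S,x)$ is nondecreasing.*

*Proof.* **(1)** Let $x_0=p_1x_1+p_2x_2$, where $p_i>0$ and $p_1+p_2=1$. Let $(u_i,\tau_i)\in\mathcal A_q(x_i)$. For $\varepsilon\in(0,1)$, partition $\Omega$ into events $H_1,H_2\in\mathcal F_\varepsilon$ of probabilities $p_1,p_2$. By martingale representation,
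$$X:=x_1\mathbf 1_{H_1}+x_2\mathbf 1_{H_2}=x_0+\int_0^\varepsilon h\,dW.$$
On $[0,\varepsilon]$ use the control $u=D^+h$. Its energy is
$$\mathbb E|X-x_0|_R^2=\sum_ip_i|x_i|_R^2-|x_0|_R^2.$$
The remainder
$$\zeta=x(\varepsilon)-X=\int_0^\varepsilon(Ax+Bu)\,dt+\int_0^\varepsilon Cx\,dW$$
satisfies $\mathbb E|\zeta|^2\le c\varepsilon$, with $c$ independent of $\varepsilon$.

At time $\varepsilon$, restart $u_i$ on $H_i$, and add the control (1.2) that removes $\zeta$ in time $\delta$. The resulting pair is admissible, and
$$\mathbb E\tau^q=\sum_ip_i\,\mathbb E\big(\varepsilon+(\delta\vee\tau_i)\big)^q.$$
After time $\varepsilon$, its control has norm at most $(\sum_ip_i\|u_i\|^2)^{1/2}+(c(\delta)c\varepsilon)^{1/2}$. Let $\varepsilon\downarrow0$, then $\delta\downarrow0$, and optimize over $(u_i,\tau_i)$. We obtain
$$F(S,x_0)\le\sum_ip_iF(S_i,x_i)\qquad\text{whenever }S>\sum_ip_iS_i.\tag{2.7}$$

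**(2)** The function $F$ is finite and nonincreasing in $S$. By (2.7), $F^+(S,x)=\lim_{S'\downarrow S}F(S',x)$ is convex, and hence continuous. For $S'<S$ we have $F^+(S,x)\le F(S,x)\le F^+(S',x)$. Thus $F=F^+$.

**(3)** We have $F(S,0)=0$ and $F(S,sx)=s^2F(S,x)$. Let $0<p<1$. Use convexity between $(S,x/p)$ and $(S',0)$, and let $S'\downarrow0$. This gives $F(pS,x)\le pF(S,x/p)=F(S,x)/p$. ∎

**Theorem 2.4.** *Assume (A).*

(i) *For $x_0\ne0$ and $q\in(0,\infty]$, there is $c\ge1$ such that*
$$c^{-1}T^{-\min\{q,k(x_0)\}}\le N_q^2(T,x_0)\le c\,T^{-\min\{q,k(x_0)\}}$$
*for all sufficiently small $T$.*

(ii) *For $0<q<\infty$, the formula*
$$[x]_q^2=\lim_{T\downarrow0}T^qN_q^2(T,x)=\inf_{T>0}T^q\big(N_q^2(T,x)+|x|_R^2\big)$$
*defines a seminorm with kernel $V_{\lceil q\rceil-1}$. For $q\le1$ it is a norm.*

*Proof.* The lower bound in (i) is Lemma 2.2. Lemma 2.1 gives $N_q^2\le N_\infty^2\le cT^{-k(x_0)}$. If $q<\infty$, Proposition 2.3 gives $T^qN_q^2(T,x_0)\le F(1,x_0)$ for $T\le1$. This proves (i).

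By the monotonicity in Proposition 2.3, the limit in (ii) exists and equals the infimum. It is a limit of the convex functions $SF(S,\cdot)$, and $[sx]_q=|s|[x]_q$. So $[\,\cdot\,]_q$ is a seminorm. By (i), it vanishes exactly when $k(x)<q$. ∎

**Remark 2.5.** When $q<k(x_0)$, a strategy of the optimal order is as follows. Send the state almost at once to $0$ with probability $1-T^q$, and to $x_0/T^q$ otherwise. In the second case, take one unit of time to return. The energy is of order $T^q\cdot T^{-2q}$.

## 3 Equivalence of minimal time and norm control problems with random arrival at zero

To invert $N_q(\cdot,x_0)$ we must know its range, so we first identify $\widehat N_q$. Consider the algebraic Riccati equation
$$\mathcal R(P):=PA+A^\top P+C^\top PC-(PB+C^\top PD)(I+D^\top PD)^{-1}(B^\top P+D^\top PC)=0.\tag{3.1}$$
Let $P\ge0$ be a solution, and put $\Theta=-(I+D^\top PD)^{-1}(B^\top P+D^\top PC)$. Completing the square gives, for every control,
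$$\mathbb E\int_0^t|u|^2ds+\mathbb E|x(t)|_P^2=|x_0|_P^2+\mathbb E\int_0^t|u-\Theta x|^2_{I+D^\top PD}\,ds.\tag{3.2}$$

**Lemma 3.1.** *For each $q\in[0,\infty]$ there is a solution $P_q\ge0$ of (3.1) such that $\widehat N_q(x)=|x|_{P_q}$. Moreover:*

(i) *For each $\varepsilon>0$ there are pairs $(u_x^\varepsilon,\tau^\varepsilon)\in\mathcal A_q(x)$, with $u^\varepsilon_x$ linear in $x$, such that $\|u_x^\varepsilon\|^2\le|x|_{P_q}^2+\varepsilon|x|^2$.*

(ii) *If $\Theta$ corresponds to $P_q$, every $(u,\tau)\in\mathcal A_q(x_0)$ satisfies $\|u\|^2\ge\widehat N_q^2(x_0)+\|u-\Theta x\|^2$.*

(iii) *If the state lies in $\ker P_0$ at a finite stopping time, it can then be driven to zero, at a finite stopping time, with arbitrarily small energy.*

*Proof.* Let $\mathcal H(x)$ be the set of controls occurring in $\mathcal A_q(x)$. By superposition, $\mathcal H(0)$ is a linear space and $\mathcal H(x)=u_x+\mathcal H(0)$, with $u_x$ linear in $x$. Let $\Gamma x$ be the projection of $u_x$ onto $\mathcal H(0)^\perp$. This is the element of least norm in the closure of $\mathcal H(x)$. Hence $\widehat N_q(x)=\|\Gamma x\|=|x|_{P_q}$, where $P_q=\Gamma^*\Gamma$. To get (i), approximate $\Gamma e_i$ within $\mathcal H(e_i)$ for the basis vectors $e_i$, and superpose.

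For (iii), call the state $\zeta$. On the event $\{\ell-1\le|\zeta|<\ell\}$, $\ell=1,2,\dots$, restart the family in (i) with $q=0$ and parameter $\varepsilon/\ell^2$. The energy is at most $\varepsilon$.

For $(u,\tau)\in\mathcal A_q(x_0)$, conditioning gives
$$\mathbb E|x(t)|_{P_q}^2\le\mathbb E\int_t^\infty|u|^2ds.\tag{3.3}$$
Combining this with a restart of (i) at time $t$, we get
$$|x_0|_{P_q}^2=\inf_u\mathbb E\Big[\int_0^t|u|^2ds+|x(t)|_{P_q}^2\Big]\qquad(t>0).$$
By standard LQ theory [23, Chapter 6], the right side is $|x_0|^2_{P(t)}$, where $\dot P=\mathcal R(P)$ and $P(0)=P_q$. So $P(\cdot)$ is constant, and $\mathcal R(P_q)=0$. Finally, (ii) follows from (3.2) and (3.3) as $t\to\infty$. ∎

The next lemma saves energy by removing the state in small portions.

**Lemma 3.2.** *Let $\sigma_1,\sigma_2,\dots$ be finite stopping times with $\sigma_{j+1}\ge\sigma_j+1$ and $\mathbb E|\Psi(\sigma_j)x_0|^2\le\kappa$. For every $J$, the state $x_0$ can be driven to zero at time $\sigma_J+1$ with energy at most $c(1)\kappa/J$.*

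*Proof.* Write $x_0$ as a sum of $J$ copies of $x_0/J$. Let the $j$-th copy evolve freely until $\sigma_j$, and remove it on $[\sigma_j,\sigma_j+1]$ by (1.2). These $J$ controls have disjoint supports, and each has energy at most $c(1)\kappa/J^2$. ∎

Call a subspace $Z$ *invariant* if $AZ\subset Z$ and $CZ\subset Z$. If $\pi:\mathbb R^n\to\mathbb R^n/Z$ is the quotient map, then $\pi x$ solves a *quotient system* of the form (1.1), which again satisfies (A). We denote its fundamental matrix by $\overline\Psi$.

**Lemma 3.3.** *Let $P\ge0$ solve (3.1). Then $Z=\ker P$ is invariant, and $|x|_P$ equals the value $\widehat N_\infty(\pi x)$ for the quotient system. In particular, $P$ is determined by its kernel.*

*Proof.* For $x\in Z$,
$$0=\langle\mathcal R(P)x,x\rangle=\min_{v\in\mathbb R^m}\big(|v|^2+|Cx+Dv|_P^2\big),$$
so $PCx=0$. Then $0=\mathcal R(P)x=PAx$. Thus $Z$ is invariant, and $P$ descends to a positive definite solution of (3.1) for the quotient system. We may therefore assume $P>0$.

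Identity (3.2) with $x(t)=0$ gives $\widehat N_\infty(x_0)\ge|x_0|_P$. For the converse, regard $w=u-\Theta x$ as the control of the system with coefficients $(A+B\Theta,B,C+D\Theta,D)$. This system satisfies (A). Its free solutions are bounded in $L^2$, by (3.2) and $P>0$. Lemma 3.2 with $\sigma_j=j$ provides null controls $w$ on deterministic horizons with $\|w\|\to0$. By (3.2), $\|u\|\to|x_0|_P$. ∎

It remains to find the kernel. We use the theory of Furstenberg–Kifer [6] and Hennion [8], as stated in [1, Theorem 3.1 and Corollaries 3.3, 3.4].

**Lemma 3.4.** *For $x\ne0$, the limit*
$$\lambda(x)=\lim_{t\to\infty}t^{-1}\log|\Psi(t)x|$$
*exists a.s. and is deterministic. Put $\lambda(0)=-\infty$.*

(i) *The sets $E_\le=\{\lambda\le0\}$ and $E_<=\{\lambda<0\}$ are invariant subspaces.*

(ii) *Each finite value of $\lambda$ equals $\int\mathbb E\log(|\Psi(1)v|/|v|)\,\nu(dv)$ for some ergodic stationary measure $\nu$ of the chain induced by $\{\Psi(j)\}$ on projective space.*

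(iii) *There is $j$ such that $\mathbb E\log|\overline\Psi(j)v|\ge1$ for all unit vectors $v\in\mathbb R^n/E_\le$.*

The cited results concern products of independent matrices, and they apply with any time step $h>0$. Since $\sup_{t\le h}|\Psi(t)^{\pm1}|$ has all moments, the limit exists in continuous time and does not depend on $h$. The subspaces in (i) are thus preserved by every $\Psi(h)$, and hence by $A$ and $C$.

**Theorem 3.5.** *Assume (A). Then $P_0$ is the unique nonnegative solution of (3.1) with kernel $E_\le$. For $0<q<\infty$,*
$$E_<\subset\ker P_q\subset E_\le.$$
*In particular, if $\lambda$ does not take the value $0$, then $P_q=P_0$ for all $q<\infty$.*

*Proof.* We have $P_0\le P_q$. By Lemma 3.3, it suffices to prove three inclusions.

**(1) $E_\le\subset\ker P_0$.** Put $Z=\ker P_0$, and suppose that $E_\le\not\subset Z$. Then some nonzero vector of $\mathbb R^n/Z$ has exponent $\alpha\le0$. Let $\nu$ be a corresponding measure from Lemma 3.4(ii), applied to the quotient system.

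Take a unit vector $v$ whose direction has law $\nu$ and is independent of $W$. The variables $\log|\overline\Psi(j)v|$ are the partial sums of a stationary ergodic integrable sequence with mean $\alpha$. If $\alpha<0$, they tend to $-\infty$. If $\alpha=0$, Atkinson's theorem [2] says that such sums almost surely return infinitely often to every neighbourhood of $0$.

By Fubini's theorem, there is a deterministic unit vector $v=\pi x_0$ such that, almost surely, $|\overline\Psi(j)v|\le2$ for infinitely many $j$. Apply Lemma 3.2 to the quotient system at these times. It steers $x_0$ into $Z$ with arbitrarily small energy. Lemma 3.1(iii) then gives $\widehat N_0(x_0)=0$. This contradicts $\pi x_0\ne0$.

**(2) $\ker P_0\subset E_\le$.** We work on $\mathbb R^n/E_\le$ and use a negative power as a Lyapunov function, as in stochastic stability theory [10]. By Lemma 3.4(iii) and Taylor's formula, $\mathbb E|\overline\Psi(j)v|^{-\delta}\le1-\delta+c\delta^2$ for unit $v$ and $\delta\in(0,1]$. Fix a small $\delta$ and replace $j$ by a multiple, so that
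$$\mathbb E|\overline\Psi(j)v|^{-\delta}\le\tfrac12|v|^{-\delta}\qquad(v\ne0).\tag{3.4}$$
Let $\phi(v)=\min\{1,|v|^{-\delta}\}$. The function $\log\phi$ is $1$-Lipschitz. Considering the cases $|r|\le\frac12$ and $|r|>\frac12$, we find
$$\phi(v+r)\le2\phi(v)+4|r|^2.\tag{3.5}$$

Let $\pi x_0\neq0$, and scale $x_0$ so that $\phi(\pi x_0)\le\frac12$. For $(u,\tau)\in\mathcal A_0(x_0)$, put $X_i=\pi x(ij)$. Then
$$X_{i+1}=M_iX_i+r_i,\qquad\sum_i\mathbb E|r_i|^2\le c\|u\|^2,$$
where $M_i$ has the law of $\overline\Psi(j)$ and is independent of $\mathcal F_{ij}$. By (3.4) and (3.5), on $\{|X_i|>1\}$,
$$\mathbb E[\phi(X_{i+1})\,|\,\mathcal F_{ij}]\le\phi(X_i)+4\,\mathbb E[|r_i|^2\,|\,\mathcal F_{ij}].$$
Stop at the first $i$ with $|X_i|\le1$. This index is finite because $\tau$ is, and $\phi(X_i)=1$ there. Hence $1\le\frac12+4c\|u\|^2$, and $\widehat N_0(x_0)>0$.

**(3) $E_<\subset\ker P_q$ for $q<\infty$.** Assume $E_<\ne\{0\}$. By the subadditive ergodic theorem, $j^{-1}\mathbb E\log\big|\Psi(j)|_{E_<}\big|$ tends to $\max_{E_<}\lambda<0$. Hence $\mathbb E\big|\Psi(j)|_{E_<}\big|^\delta<1$ for some $j$ and some $\delta>0$. For $x_0\in E_<$, the first time at which $|\Psi(t)x_0|\le\varepsilon$ therefore has exponential tails. Wait until then and apply (1.2). The energy is at most $c(1)\varepsilon^2$. ∎

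Suppose, for instance, that $A$ and $C$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Then either $\widehat N_0\equiv0$ or $\widehat N_0\equiv\widehat N_\infty$, according as $\max\lambda\le0$ or $\max\lambda>0$.

We now prove the equivalence.

**Theorem 3.6.** *Assume (A), and let $x_0\ne0$ and $0<q<\infty$. Then $N_q(\cdot,x_0)$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(|x_0|_{P_q},\infty)$, and its inverse is $T_q(\cdot,x_0)$. If $N=N_q(T,x_0)$, Problems $(NP)^T_{q,x_0}$ and $(TP)^N_{q,x_0}$ have the same, possibly empty, set of optimal pairs. Moreover,*
$$\lim_{N\to\infty}N^2\,T_q(N,x_0)^q=[x_0]_q^2.$$

*Proof.* **(1)** We show that $N_q(T,x_0)>\widehat N_q(x_0)$ for every $T$. Otherwise, Lemma 3.1(ii) gives admissible pairs $(u_j,\tau_j)$ with $\|\tau_j\|_q\le T$ and $\|u_j-\Theta x_j\|\to0$. The states $x_j$ then converge in probability, uniformly on $[0,2T]$, to the solution of
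$$dy=(A+B\Theta)y\,dt+(C+D\Theta)y\,dW,\qquad y(0)=x_0.$$
This solution never vanishes, so $\mathbb P(\tau_j\le2T)\to0$. But Markov's inequality gives $\mathbb P(\tau_j\le2T)\ge1-2^{-q}$, a contradiction.

**(2)** By Proposition 2.3, $S\mapsto N_q^2(S^{1/q},x_0)$ is convex and nonincreasing. By Step (1) it does not attain its infimum, so it is strictly decreasing. It is continuous, and it tends to $\infty$ at $0$ by Theorem 2.4. This proves the first assertion.

**(3)** Let $N=N_q(T,x_0)$. By strict monotonicity, a pair with $\|u\|\le N$ and $\|\tau\|_q\le T'$ exists if $T'>T$ and does not exist if $T'<T$. Thus $T_q(N,x_0)=T$. An admissible pair is therefore optimal for either problem exactly when $\|u\|\le N$ and $\|\tau\|_q\le T$. The limit follows from Theorem 2.4(ii). ∎

The existence of optimal controls, which is part of the equivalence in [19], can fail.

**Example 3.7.** Consider
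$$dx=(-x+u_2)\,dt+\sqrt2\,u_1\,dW,\qquad x_0=1.$$
Here $N_\infty^2(T,1)=2/(e^{2T}-1)\sim1/T$. We claim that
$$N_1^2(T,1)=\frac3{4T}-\frac12\quad\Big(0<T\le\frac12\Big),\qquad T_1(N,1)=\frac3{4N^2+2}\quad(N\ge1),$$
and that *neither infimum is attained* in these ranges.

Let $(u,\tau)\in\mathcal A_1(1)$ with $\mathbb E\tau\le T$. The free system is mean-square stable, so $\mathbb E\int_0^\infty x^2dt<\infty$ and $\mathbb Ex(t)^2\to0$. Itô's formula for $x$ and $x^2$ gives
$$\mathbb E\int_0^\tau(x-u_2)\,dt=1,\qquad \|u\|^2+\frac12=\mathbb E\int_0^\tau\Big[\frac34(x-u_2)^2+\frac14(x+u_2)^2\Big]dt.$$
By Cauchy–Schwarz, $\|u\|^2+\frac12\ge\frac3{4T}$. Equality would force $u_2=-x$ and $x=1/(2T)$ almost everywhere on $[0,\tau]$. This is impossible, since $x$ is continuous, $\tau>0$ and $x(\tau)=0$.

For the upper bound, put $f(T)=N_1^2(T,1)+\frac12$. Use $u_1=0$ and $u_2=-x$ on $[0,h]$, and then restart. This gives
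$$f(T+h)\le\tfrac34(1-e^{-4h})+e^{-4h}f(T).$$
Proposition 2.3 gives $f(T+h)\ge Tf(T)/(T+h)$. Letting $h\downarrow0$, we obtain $(4-1/T)f(T)\le3$. Hence $f(\frac12)\le\frac32$, and $Tf(T)\le\frac34$ for $T\le\frac12$ by monotonicity. The formula for $T_1$ follows from Theorem 3.6.

**Example 3.8.** Consider
$$dx=(ax+u_2)\,dt+(x+u_1)\,dW,\qquad a>-\tfrac12.\tag{3.6}$$
Here $\lambda=a-\frac12$. The nonnegative solutions of (3.1) are $0$ and
$$P_\infty=\tfrac12\big(2a-1+\sqrt{4a^2+4a+5}\big).$$
By Theorem 3.5, for every $q<\infty$ we have $P_q=0$ if $a<\frac12$, and $P_q=P_\infty$ if $a>\frac12$. Thus the least energy jumps from $0$ to $\sqrt2\,x_0^2$ at $a=\frac12$.

At $a=\frac12$ the answer depends on $q$:
$$P_q=0\ \text{ for }q<\tfrac12,\qquad P_q=\sqrt2\ \text{ for }q\ge\tfrac12.$$
So the last assertion of Theorem 3.5 needs its hypothesis. The first equality holds because the time taken by $e^{W}$ to reach $\varepsilon$ lies in $L^q$ for $q<\frac12$.

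For the second, let $x_0>1$ and $(u,\tau)\in\mathcal A_{1/2}(x_0)$. Let $\sigma\le\tau$ be the hitting time of $1$, and put $g(x)=\log x+1/x$. On $[0,\sigma]$, the drift of $g(x)$ is at least
$$\frac1{2x}-\frac{2|u_1|+|u_2|}{x}-\frac{u_1^2}2\ge-3|u|^2.$$
The martingale part has quadratic variation at most $2\sigma+2\int_0^\sigma u_1^2dt$, so it has mean zero by BDG. Hence $3\|u\|^2\ge g(x_0)-g(1)>0$.

## 4 Minimal norm control problems with a general target

We now ask when every target can be reached with arbitrarily small energy. Set
$$\lambda_{\max}=\max_{x\neq0}\lambda(x),\qquad\mu=\lim_{t\to\infty}\frac1{2t}\log\mathbb E|\Psi(t)|^2.$$
In this section we add a transitivity assumption.

**(B)** For every $x\ne0$ and every nonempty open $O\subset\mathbb R^n$, the path $\Psi(\cdot)x$ visits $O\cup(-O)$ with positive probability.

For $n=1$, (B) holds whenever $C\ne0$. By the Stroock–Varadhan support theorem, it also holds whenever the bilinear system $\dot x=(A-\frac12C^2)x+wCx$ is approximately controllable on $\mathbb R^n\setminus\{0\}$. The probability of visiting an open set, with or without a time limit, is lower semicontinuous in $x$. We use this twice below.

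The semigroup $Q\mapsto\mathbb E[\Psi(t)^\top Q\Psi(t)]$ preserves the cone of nonnegative matrices. By the Perron–Frobenius theorem for cones, there is a nonzero $Q\ge0$ with
$$A^\top Q+QA+C^\top QC=2\mu Q.\tag{4.1}$$
Its kernel is invariant, so (B) forces $Q>0$. The process $e^{-2\mu t}|\Psi(t)x|_Q^2$ is a martingale.

The first lemma produces excursions whose probability is much larger than their cost. Its first step is an elementary tail bound of the kind studied by Kesten [9].

**Lemma 4.1.** *Assume (A), (B) and $\mu\ge0$. For every open ball $O$ and every $\varepsilon>0$, there are a control $u$ and a time $t_*$ such that*
$$\|u\|^2<\varepsilon\,\mathbb P\big(x(t;0,u)\in\overline O\text{ for some }t\le t_*\big).$$

*Proof.* **(1)** Let $y=\Psi(\cdot)x$ with $|x|_Q<r$, and let $\sigma$ be the first time at which $|y|_Q=r$. We claim that
$$\mathbb P(\sigma<\infty)\ge|x|_Q^2/r^2.\tag{4.2}$$
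By (B), the probability of exceeding level $r$ is bounded below on compact subsets of $\mathbb R^n\setminus\{0\}$. By Lévy's zero-one law, $\mathbb P(\sigma<\infty\,|\,\mathcal F_j)\to0$ on $\{\sigma=\infty\}$. Hence $y(j)\to0$ on this event. Since $|y|_Q^2$ is a submartingale, bounded convergence gives
$$|x|_Q^2\le\lim_{j\to\infty}\mathbb E|y(\sigma\wedge j)|_Q^2=r^2\,\mathbb P(\sigma<\infty).$$

**(2)** By (A), there are controls, linear in $x$ and of energy at most $c|x|_Q^2$, that steer $0$ to $\Psi(1)x$ at time $1$. Fix $y=\Psi(\cdot)e$ with $|e|_Q=1$. Starting from zero, restart this control with $x=y(j)$ on $[j,j+1]$, for $j=0,\dots,J-1$. Use no control afterwards. Then $x(J)=Jy(J)$, and
$$\|u\|^2\le cJe^{2\mu J},\qquad\mathbb E|x(J)|_Q^2=J^2e^{2\mu J}.$$
By (4.2), the state reaches level $r$ with probability at least $\mathbb E\min\{1,|x(J)|_Q^2/r^2\}$. For large $r$, this exceeds $J^2e^{2\mu J}/(2r^2)$.

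Divide the control by $r$, and let $\sigma$ now be the hitting time of the sphere $\{|x|_Q=1\}$. Since $J$ is arbitrary, for every $M$ we obtain a control and a time $t_1$ with
$$\mathbb P(\sigma\le t_1)>M\|u\|^2.$$
We switch this control off at $\sigma$.

**(3)** By (B) and compactness, there are $t_2$ and $p>0$ such that, from any point of the sphere, the free path visits $O\cup(-O)$ by time $t_2$ with probability at least $2p$. These numbers do not depend on $M$. After replacing $u$ by $-u$ if necessary, the state visits $O$ by time $t_1+t_2$ with probability greater than $pM\|u\|^2$. Take $M=1/(p\varepsilon)$. ∎

The second lemma turns a near miss into an exact hit.

**Lemma 4.2.** *There is a constant $c_1$, depending only on the system, with the following property. For every ball $O$ of diameter $\delta$, there are $s>0$ and controls on $[0,s]$, linear in $(x,\xi)$, that steer $x$ to $\xi$ on the event $\{W(s)\le0\}$. For $x,\xi\in\overline O$, their energy is at most $c_1\delta^2$.*

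*Proof.* As $s\downarrow0$, the matrix $\Lambda_s=\mathbb E[\Pi(s)\mathbf 1_{\{W(s)>0\}}]$ tends to $I/2$. Put $\eta=\Lambda_s^{-1}(x-e^{-sA_0}\xi)$. For small $s$ and $x,\xi\in\overline O$, we have $|\eta|\le3\delta$. Solve
$$dX=(A_0X+Kz)\,dt+z\,dW,\qquad X(s)=\xi+\eta\mathbf 1_{\{W(s)>0\}}.$$
By (2.2), $X(0)=e^{-sA_0}\xi+\Lambda_s\eta=x$. Apply the backward SDE estimate to $X-\xi$. It shows that $u=D^+(z-CX)$ has energy at most $c(|\eta|^2+s|\xi|^2)$. It remains to take $s$ so small that $s|\xi|^2\le\delta^2$ on $\overline O$. ∎

**Theorem 4.3.** *Assume (A) and (B). The following are equivalent.*

(i) *For all $x_0\in\mathbb R^n$, $T_0\ge0$, $\xi\in L^2_{\mathcal F_{T_0}}(\Omega;\mathbb R^n)$ and $N>0$, there are a control with $\|u\|\le N$ and a finite stopping time $\tau$ such that $x(\tau;x_0,u)=\xi$ a.s.*

(ii) $\lambda_{\max}\le0\le\mu$.

*If $\lambda_{\max}<0\le\mu$, $\xi$ is bounded and $q<\infty$, then $\tau$ can be chosen in $L^q$.*

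*Proof.* **(i)⇒(ii).** Taking $\xi=0$ gives $P_0=0$, so $\lambda_{\max}\le0$ by Theorem 3.5. Suppose that $\mu<0$. By (4.1) and Young's inequality, the drift of $|x|_Q^2$ is at most $c|u|^2$. For $x_0=0$ and deterministic $\xi\ne0$, localization and Fatou's lemma give $|\xi|_Q^2\le c\|u\|^2$. This contradicts (i).

**(ii)⇒(i).** By Theorem 3.5, $P_0=0$. So Lemma 3.1(iii) returns any state to zero with arbitrarily small energy.

**(1)** First let $x_0=0$, and let $\xi$ be a point of an open ball $O$ of diameter $\delta$. Take $u$ and $t_*$ from Lemma 4.1 with $\varepsilon=\delta^2$, and let $\beta>0$ be the probability appearing there. An *attempt* has three stages.

- Use $u$ until the state enters $\overline O$ or time $t_*$ is reached.
- If the state has entered $\overline O$, restart the control of Lemma 4.2. Declare success if the Brownian increment over this stage is nonpositive. The state then equals $\xi$.
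- If there is no success, return to zero with energy at most $\delta^2\beta$.

An attempt succeeds with probability $\beta/2$, and its energy is at most $(c_1+2)\delta^2\beta$. Restart attempts until the first success. Their number is geometric with mean $2/\beta$. Hence $\xi$ is reached at a finite stopping time, with total energy at most
$$2(c_1+2)\delta^2.\tag{4.3}$$
This bound does not depend on $O$, and the strategy is measurable in $\xi\in O$.

**(2)** In general, use no control until $T_0$, and then return to zero with energy at most $\delta^2$. Partition $\mathbb R^n$ into countably many Borel sets, each contained in an open ball of diameter $\delta$. Restart the strategy of Step (1) for the set containing $\xi$. Since $\xi$ is already known, (4.3) holds conditionally on $\xi$. Taking $\delta$ small proves (i).

**(3)** Suppose that $\lambda_{\max}<0$ and that $\xi$ is bounded. We may assume $q\ge1$. Finitely many balls suffice, and the states to be returned to zero are bounded in $L^2$. Since $P_q=0$, all returns can use one family from Lemma 3.1(i), with a sufficiently small parameter. The duration of an attempt is then bounded in $L^q$. By independence and Minkowski's inequality, for each ball the total duration of the attempts has $L^q$-norm at most $c\sum_{i\ge0}(1-\beta/2)^{i/q}<\infty$. ∎

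**Remark 4.4.** (1) For the equation in (3.6), with any $a\in\mathbb R$, we have $\lambda_{\max}=a-\frac12$ and $\mu=a+\frac12$. So all targets can be reached with arbitrarily small energy exactly when $|a|\le\frac12$. With deterministic arrival times, even the zero target costs at least $P_\infty x_0^2>0$ when $a>-\frac12$ and $x_0\neq0$.

(2) We have not identified the leading constant of $N_q^2(T,x_0)$ for $q>k(x_0)$. Apart from Example 3.8, we have also not determined $\ker P_q$ when $0<q<\infty$ and $\lambda$ takes the value $0$.
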